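\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\mathrm{d}}

\title{Two-Sample Testing of Noisy Curves up to Time Warping:\\ the Signature Separates Parametric from Logarithmic Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the comparison of two distributions of curves up to arbitrary time warping, when the curves are observed with Brownian noise of fixed intensity. With $n$ curves per sample, we show that there are only two detection rates. A difference that changes the law of the path signature is detectable at rate $n^{-1/2}$, by a kernel test with exact finite-sample level. Every other difference of shape is detectable only at rate $(\log n)^{-1/2+o(1)}$, and is invisible to all exact tests. Regular planar curves fall in the first regime, whereas the peak heights of real-valued curves fall in the second. The lower bound rests on a stability inequality: an approximately warping-invariant expectation is approximately a function of the signature. We also determine how rough a Gaussian noise can be before exact tests lose everything except the endpoint of the curve.
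\end{abstract}

\section{Introduction}

Curves recorded on different subjects rarely run on the same clock. Two people may trace the same letter at different speeds, and two children may pass through the same stages of growth at different ages. Functional data analysis models this by an increasing change of time, called a warping, which is specific to each observation \cite{RS,SK}. When two populations are compared, the question of interest is often whether the \emph{shapes} have the same distribution, whatever the distributions of the warpings.

\medskip
Giacofci, Meynaoui and Podgorny \cite{GMP} formulate such questions as two-sample problems on the quotient by a group action. For locally compact groups, they combine a weighted Haar average with the maximum mean discrepancy (MMD) of \cite{Gretton}. Time warping is among their motivating examples, but two obstacles place it beyond their method. First, the warping group is not locally compact and has no Haar measure. Second, measurement noise is added after the warping. Under the null hypothesis, the noisy observations then need not have the same distribution on the quotient, and a permutation test can reject because of timing alone, even if its kernel is invariant.

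\medskip
Without noise, two families of warping-invariant descriptors are in use. Elastic methods rely on optimal alignments \cite{SK}. Signature methods rely on iterated integrals \cite{Chen}, which determine a curve up to parametrization and up to the pieces that it retraces backwards \cite{HL,BGLY}. Chevyrev and Lyons \cite{CL} showed that the law of the signature is determined by the expected unitary developments of the curve. Discrepancies and two-sample tests based on signatures or developments appear in \cite{CO,LLN}, and the two families are compared numerically in \cite{CS}. These tests concern the laws of the observed curves. We consider the laws of the latent curves, and find that noise separates the two families sharply. The signature is exactly the part of the shape that can be tested at the parametric rate, and the retraced pieces require exponentially many observations.

\medskip
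\textbf{Contributions.} We prove the following results.
\begin{itemize}
\item \textbf{An exact test for the whole warping group.} We construct a permutation test whose level is exact in the presence of noise, and whose power is governed by an MMD between the laws of the latent signatures (Theorem~\ref{th:test}). The noise may be any continuous martingale, provided that a bound on its quadratic variation is known.
\item \textbf{Two minimax rates.} Suppose that a fraction $\varepsilon$ of the subjects carries a given difference of shape. The smallest detectable $\varepsilon$ has order $n^{-1/2}$ if the difference affects the law of the signature. Otherwise it has order $(\log n)^{-1/2}$, up to a power of $\log\log n$ (Theorem~\ref{th:rates}). This is the main result, and its lower bounds apply to all tests.
\item \textbf{The limits of exact and kernel tests.} No exact test, unbiased test or MMD that vanishes under the null can see more than the signature. For Gaussian noise, a variance criterion decides whether they can see the whole signature or only the endpoint (Theorem~\ref{th:exact}). For fractional Brownian noise, the threshold is the Hurst index $1/2$.
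\end{itemize}

Several ingredients have precedents. Unbiased correction of nonlinear features is classical in measurement error models \cite{Stef}. Logarithmic rates for particular non-smooth functionals of a Gaussian mean were obtained in \cite{LNS,CaiLow}, through a duality with approximation theory that we also use. On the algebraic side, it is announced in \cite{STT} that the signature exhausts the reparametrization-invariant polynomials. A statement about exact invariants gives no rate, however, because a test can exploit functionals that are only approximately invariant. Controlling these functionals (Proposition~\ref{prop:stab}) is the main step of our proof.

\medskip
\textbf{Organization of the paper.} Section~\ref{sec:back} describes the model and reviews signatures. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} applies them to standard classes of curves and noises. All proofs are gathered in Section~\ref{sec:proofs}.

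\section{Background}\label{sec:back}

\subsection{Time warping and noisy observations}

\textbf{Curves and shapes.} Let $\C$ be the space of continuous curves $x:[0,1]\to\R^d$ with $x(0)=0$, equipped with the norm $\|\cdot\|_\infty$. Let $\X$ be the Hilbert space of absolutely continuous $x\in\C$ such that
$$\|x\|^2:=\int_0^1|x'(t)|^2\,\dd t<\infty .$$
The group $G$ of increasing $C^\infty$ diffeomorphisms of $[0,1]$ acts on $\X$ by composition. We write $\ell(x)=\int_0^1|x'|$ for the length of $x$. The \emph{shape} $\Pi(x)$ is the constant-speed parametrization of $x$. It is defined by $\Pi(0)=0$ and, for $x\ne0$, by
$$x=\Pi(x)\circ s_x,\qquad s_x(t)=\frac1{\ell(x)}\int_0^t|x'| .$$
The map $\Pi:\X\to\C$ is continuous and is unchanged by increasing reparametrizations.

\medskip
\textbf{The testing problem.} Let $P,Q$ be probability measures on $\X$. We observe
$$Z_i=X_i+\xi_i,\qquad Z_i'=Y_i+\xi_i',\qquad i=1,\dots,n,$$
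where $X_i\sim P$, $Y_i\sim Q$, the $\xi_i,\xi_i'$ are copies of a noise $\xi$, and all these variables are independent. Unless stated otherwise, $\xi=\sigma B$, where $B$ is a standard Brownian motion in $\R^d$ and $\sigma>0$ is known. Equivalently, the velocities are observed in Gaussian white noise. We test
\begin{equation}\label{eq:H0}
\mathcal H_0:\Pi_*P=\Pi_*Q\qquad\text{against}\qquad\mathcal H_1:\Pi_*P\ne\Pi_*Q .
\end{equation}
A pair satisfying $\mathcal H_0$ is a \emph{null pair}. Tests may be randomized. A test has \emph{level} $\alpha$ if its rejection probability is at most $\alpha$ at every null pair, and it is \emph{exact} if this probability equals $\alpha$ at every null pair. A level-$\alpha$ test is \emph{unbiased} if its power is at least $\alpha$ throughout $\mathcal H_1$.

For a bounded Borel function $f$ on $\C$ and a finite signed measure $\mu$ on $\X$, we set
$$Kf(x)=\E f(x+\xi),\qquad (\mu K)f=\mu(Kf),$$
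where $\mu F$ stands for $\int F\,\dd\mu$. Thus $PK$ is the law of $Z_i$. The total variation norm of a signed measure is denoted by $\|\cdot\|_1$.

\begin{remark}
The null hypothesis of \cite{GMP} asks that $P$ and $Q$ agree on all $G$-invariant Borel sets. It is stronger than $\mathcal H_0$, since $\Pi$ also disregards limits of warpings, such as pauses. The choice is immaterial here. Our tests are valid under \eqref{eq:H0}, and our negative results only use pairs that satisfy the stronger hypothesis.
\end{remark}

\subsection{Review on signatures}\label{sec:sig}

The \emph{signature} $S(x)$ of $x\in\X$ is the family of iterated integrals
$$S^{i_1\dots i_k}(x)=\int_{0<t_1<\dots<t_k<1}\dd x^{i_1}(t_1)\cdots\dd x^{i_k}(t_k),\qquad k\ge0,\quad i_1,\dots,i_k\in\{1,\dots,d\}.$$
Each of them is continuous on $\X$ and depends only on $\Pi(x)$. We write $x*y$ for the concatenation and $\overleftarrow x$ for the reversed curve, with curves translated as needed and time rescaled to $[0,1]$. In the tensor algebra, $S(x*y)=S(x)S(y)$ and $S(\overleftarrow x)=S(x)^{-1}$. We use the following theorem of Hambly and Lyons \cite{HL}, in the form given in \cite[Theorem~1.1]{BGLY}.

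\begin{quote}
\emph{A curve $z\in\X$ satisfies $S(z)=S(0)$ if and only if $z=\psi\circ u$, where $u$ is a continuous map from $[0,1]$ to a real tree, $u(0)=u(1)$, and $\psi$ maps the tree to $\R^d$.}
\end{quote}

A curve is \emph{reduced} if it has minimal length among the curves with the same signature. Two reduced curves with the same signature have the same shape \cite[Corollary~1.7]{HL}. Injective curves are reduced, and so are $C^1$ curves whose derivative never vanishes \cite{Chen,HL,BGLY}.

Let $A=(A_1,\dots,A_d)$ be skew-Hermitian matrices of the same size, and set $|A|^2=\sum_i\|A_i\|_{\rm op}^2$. The \emph{unitary development} $U^A(x)$ is the value at time $1$ of the solution of
$$\dd U_t=\sum_iU_tA_i\,\dd x^i(t),\qquad U_0=I .$$
It is a unitary matrix, equal to the convergent series $\sum S^{i_1\dots i_k}(x)A_{i_1}\cdots A_{i_k}$.

\section{Two-sample tests up to time warping}\label{sec:main}

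\subsection{Unbiased features and an exact test}

We look for bounded features of the noisy curve whose \emph{expectation} is invariant. For a continuous semimartingale $Z$, let $V^A(Z)$ be the value at time $1$ of the solution of the It\^o equation
$$\dd V_t=\sum_iV_tA_i\,\dd Z^i_t,\qquad V_0=I .$$
By \cite{Kar}, $V^A$ can be realized as a single Borel function on $\C$, which does not depend on the law of $Z$. Fix $q>0$. We call a noise $\xi$ \emph{$q$-admissible} if it is a continuous local martingale with $\xi(0)=0$ and $\sum_i\langle\xi^i\rangle_1\le q$. For $\xi=\sigma B$, one can take $q=d\sigma^2$.

\begin{prop}\label{prop:ito}
Let $x\in\X$ and let $\xi$ be $q$-admissible. Then
$$\|V^A(x+\xi)\|_{\rm op}\le e^{q|A|^2/2}\quad\text{a.s.}\qquad\text{and}\qquad\E\,V^A(x+\xi)=U^A(x).$$
\end{prop}

Let $(A^{(j)},u_j,v_j)_{j\ge1}$ enumerate the triples formed by a skew-Hermitian $d$-tuple of any size and two vectors of norm at most $1$, all with rational real and imaginary parts. Define
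$$f_j(z)=e^{-q|A^{(j)}|^2/2}\,\mathrm{Re}\big(u_j^*V^{A^{(j)}}(z)v_j\big),\qquad
F_j(x)=e^{-q|A^{(j)}|^2/2}\,\mathrm{Re}\big(u_j^*U^{A^{(j)}}(x)v_j\big),$$
where $f_j$ is truncated to $[-1,1]$. By Proposition~\ref{prop:ito}, the truncation is almost surely inactive and $\E f_j(x+\xi)=F_j(x)$. For the kernel $k(z,z')=\sum_j4^{-j}f_j(z)f_j(z')$, the MMD between the noisy laws is therefore
$$\mathcal D(P,Q):=\MMD_k(PK,QK)=\Big(\sum_{j\ge1}4^{-j}\,(PF_j-QF_j)^2\Big)^{1/2}.$$
The next statement is essentially due to \cite{CL}. We include a short proof.

\begin{prop}\label{prop:char}
$\mathcal D(P,Q)=0$ if and only if $S_*P=S_*Q$.
\end{prop}

Under $\mathcal H_0$, the variables $f_j(Z_i)$ and $f_j(Z_i')$ have the same mean but may have different laws, so they cannot be permuted. We restore exchangeability by rounding them to random signs, since the law of a sign is determined by its mean.
\begin{enumerate}
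\item Draw $J_1,\dots,J_n$ independently, with $\mathbb P(J_i=j)=2^{-j}$.
\item Draw conditionally independent signs $s_i,s_i'\in\{-1,1\}$ with means $f_{J_i}(Z_i)/2$ and $f_{J_i}(Z_i')/2$. Set $D_i=(s_i-s_i')/2$.
\item Compute $T=\sum_j\big(\sum_{i:J_i=j}D_i\big)^2$, and its distribution under independent uniform swaps $s_i\leftrightarrow s_i'$. Reject when $T$ lies in the upper $\alpha$-tail of this distribution, with the usual randomization at the critical value.
\end{enumerate}

\begin{theorem}\label{th:test}
Assume that the $2n$ observations are independent and that each noise is $q$-admissible conditionally on its latent curve. Its law may be unknown and may depend on the curve and on the sample. Let $\alpha,\beta\in(0,1)$. For every $n$, the test above is exact for \eqref{eq:H0}. Its power is at least $1-\beta$ whenever
$$\mathcal D(P,Q)>\frac{4(\alpha^{-1/2}+\beta^{-1/2})}{\sqrt n}.$$
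In particular, it is consistent against every pair with $S_*P\ne S_*Q$.
\end{theorem}

\subsection{Approximately invariant features}

To detect the remaining differences, a test could use features whose expectation is only nearly invariant. We measure the defect of invariance of $F:\X\to\R$ by
$$\osc(F)=\sup_{x\in\X,\ \gamma\in G}|F(x\circ\gamma)-F(x)| .$$
The next two results hold for every centered Gaussian noise $\xi$ in $\C$ whose Cameron--Martin space $\HH$ (see \cite{Bog}) satisfies
\begin{equation}\label{eq:N}
\X\subseteq\HH\qquad\text{and}\qquad\|w\|_\HH\le\|w\|/\sigma\quad\text{for all }w\in\X .
\end{equation}
This includes $\xi=\sigma B$.

\begin{prop}[Stability inequality]\label{prop:stab}
Assume \eqref{eq:N}. There is a constant $C_d$, depending only on $d$, such that for every bounded Borel function $f$, every $\lambda\ge1$ and all $x,y\in\X$ with $S(x)=S(y)$,
$$|Kf(x)-Kf(y)|\le C_d\Big(1+\lambda\,\frac{\ell(x)+\ell(y)}\sigma\Big)\Big(\osc(Kf)+e^{-\lambda^2/4}\|f\|_\infty\Big).$$
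\end{prop}

Hence a feature that separates $x$ from $y$ by a fixed amount, with defect $\varepsilon$, must be exponentially large in $\varepsilon^{-2}$. The bound depends on the retraced pieces only through their total length. By duality, a difference of shape that preserves the signature can be imitated, with exponential accuracy, by a difference of timing. We call $(R_1,R_2)$ an \emph{elementary pair} if $R_1=\sum_kp_k\delta_{x_k}$ and $R_2=\sum_kp_k\delta_{x_k\circ\gamma_k}$ for a finite probability vector $(p_k)$, curves $x_k\in\X$ and warpings $\gamma_k\in G$.

\begin{cor}\label{cor:mask}
Assume \eqref{eq:N}, $S_*P=S_*Q$ and $L:=P\ell+Q\ell<\infty$. Let $\lambda\ge1$ and $M=C_d(1+\lambda L/\sigma)$. Then there is an elementary pair $(R_1,R_2)$ such that
$$\big\|(P-Q)K-M(R_1-R_2)K\big\|_1\le2Me^{-\lambda^2/4}.$$
\end{cor}

In the other direction, a multiscale deconvolution shows that the exponent in Proposition~\ref{prop:stab} cannot be improved.

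\begin{prop}\label{prop:deconv}
Let $\xi=\sigma B$. There are constants $C$ and $n_0$, depending only on $d$ and $\sigma$, with the following property. For every $1$-Lipschitz function $\psi:\C\to[-1,1]$ and every $n\ge n_0$, there is a Borel function $f$ such that
$$\|f\|_\infty\le n^{1/4}\qquad\text{and}\qquad\|Kf-\psi\|_\infty\le r_n:=C\,\frac{(\log\log n)^{5/2}}{\sqrt{\log n}}.$$
\end{prop}

\subsection{The two separation rates}

Fix a pair $(P,Q)$ in $\mathcal H_1$, viewed as a type of difference between two populations. Suppose that it affects a fraction $\varepsilon$ of the subjects, while the other subjects differ at most in timing. This gives the alternatives
$$\mathcal A_\varepsilon(P,Q)=\Big\{\big((1-\varepsilon)R+\varepsilon P,\ (1-\varepsilon)R'+\varepsilon Q\big)\ :\ (R,R')\text{ is a null pair}\Big\}.$$
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The \emph{separation rate} $\varepsilon_n(P,Q)$ is the infimum of those $\varepsilon\in(0,1]$ for which some level-$\alpha$ test has power at least $1-\beta$ on all of $\mathcal A_\varepsilon(P,Q)$. It equals $1$ if there is no such $\varepsilon$.

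\begin{theorem}\label{th:rates}
Let $\xi=\sigma B$, $\Pi_*P\ne\Pi_*Q$ and $L=P\ell+Q\ell<\infty$. There are constants $c,C>0$, independent of $n$, such that the following holds for all large $n$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $S_*P\ne S_*Q$, then
$$\frac c{\sqrt n}\le\varepsilon_n(P,Q)\le\frac C{\sqrt n}.$$
\item If $S_*P=S_*Q$, then
$$\frac c{\sqrt{\log n}}\le\varepsilon_n(P,Q)\le C\,\frac{(\log\log n)^{5/2}}{\sqrt{\log n}}.$$
\end{enumerate}
One sequence of tests, which does not depend on $(P,Q)$, attains both upper bounds.

Moreover, there is $c_d>0$, depending only on $d$, such that in case {\rm(b)}, for all $n\ge2$ and
\begin{equation}\label{eq:small}
\varepsilon\le\frac{c_d}{1+L\sqrt{\log n}/\sigma},
\end{equation}
the set $\mathcal A_\varepsilon(P,Q)$ contains a pair, with $R=R'$ finitely supported, against which every level-$\alpha$ test has power at most $\alpha+1/n$.
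\end{theorem}

In particular, no difference of shape has an intermediate polynomial rate. We do not determine the exact power of $\log\log n$ in (b). The same obstruction applies to the estimation of average shape descriptors from one sample.

\begin{cor}\label{cor:est}
Let $\psi:\X\to\R$ be a bounded $G$-invariant Borel function that is not a function of the signature. There is $c>0$ such that, for all $n\ge2$ and all estimators $\widehat\psi=\widehat\psi(Z_1,\dots,Z_n)$,
$$\sup_P\ \E\,|\widehat\psi-P\psi|\ge\frac c{\sqrt{\log n}}.$$
\end{cor}

\subsection{Exact tests and the regularity of the noise}

We call a pair $(P,Q)$ \emph{invisible} if the following two properties hold.
\begin{itemize}
\item For all $n$ and $\alpha$, every exact test and every unbiased test has power $\alpha$ at $(P,Q)$.
\item If $k$ is a bounded measurable kernel on $\C$ and $\MMD_k(RK,R'K)=0$ for all null pairs $(R,R')$, then $\MMD_k(PK,QK)=0$.
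\end{itemize}
Let $\xi$ be a centered Gaussian noise in $\C$, of known law and with i.i.d.\ coordinates. Set
$$v(\xi)=\sup\Big\{\Var\Big(\int_0^1\theta\,\dd\xi^1\Big)\ :\ \theta\text{ is a step function with }|\theta|\le1\Big\}.$$

\begin{theorem}\label{th:exact}
\begin{enumerate}[label=\rm(\alph*)]
\item If $v(\xi)<\infty$, one can add independent Gaussian noise to the data so that Theorem~\ref{th:test} applies. Hence there is an exact test that is consistent whenever $S_*P\ne S_*Q$.
\item If \eqref{eq:N} holds, then every pair with $S_*P=S_*Q$ is invisible.
\item If \eqref{eq:N} holds, $\X$ is dense in $\HH$ and $v(\xi)=\infty$, then every pair for which $X_1(1)$ and $Y_1(1)$ have the same law is invisible.
\end{enumerate}
\end{theorem}

For Brownian noise, the test of Theorem~\ref{th:test} is therefore consistent against every alternative at which any exact test has power above its level.

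\subsection{The exact test in practice}

Suppose that $\xi=\sigma B$ and that the curves are recorded only at the times $1/p,2/p,\dots,1$. We join the recorded points by independent Brownian bridges of intensity $\sigma$, and apply the test of Theorem~\ref{th:test} to the resulting curves.

\begin{prop}\label{prop:grid}
Let $\mathcal E=\max(\E\|X_1\|^2,\E\|Y_1\|^2)$. The rejection probabilities of the discretized test and of the test of Theorem~\ref{th:test} differ by at most $\sqrt n\,\mathcal E/(qp)$.
\end{prop}

For bounded $\mathcal E$, the level and the power are thus asymptotically preserved when $p/\sqrt n\to\infty$. No smoothing or alignment is needed.

\begin{remark}
One could place the white noise on the values instead of the velocities, and observe $\dd Z=X\,\dd t+\sigma\,\dd B$. Then nothing can be tested. Indeed, let $W=X*\overleftarrow X*Y$, with each piece occupying a third of $[0,1]$. Choose $\gamma_k,\tilde\gamma_k\in G$ converging on $(0,1)$ to $t/3$ and $(2+t)/3$. The laws of $W\circ\gamma_k$ and $W\circ\tilde\gamma_k$ form a null pair. These curves converge in $L^2$ to $X$ and $Y$, so the noisy laws converge in total variation. Every level-$\alpha$ test therefore has power at most $\alpha$ against every alternative.
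\end{remark}

\section{Examples}\label{sec:ex}

\textbf{Real-valued curves.} When $d=1$, the iterated integrals are $x(1)^k/k!$, so the signature is equivalent to the endpoint. A difference in the number or heights of the peaks, with the same endpoint law, falls under Theorem~\ref{th:rates}(b). Detecting it in a small fraction $\varepsilon$ of the subjects requires $n\ge\exp(c\,\varepsilon^{-2})$ in the worst case. By Corollary~\ref{cor:est}, no registration or bias correction estimates the mean of $\min(1,\max_tX(t))$ at a uniform polynomial rate.

\medskip
\textbf{Planar and spatial curves.} Suppose that $P$ and $Q$ are carried by reduced curves, such as regular pen strokes or trajectories without self-intersections. Then $S_*P=S_*Q$ if and only if $\Pi_*P=\Pi_*Q$. The test of Theorem~\ref{th:test} is thus exact and consistent against every such alternative, and each has separation rate $n^{-1/2}$. The constant depends on $\mathcal D(P,Q)$, which may be small. This case also covers a real-valued signal recorded together with a strictly increasing marker that undergoes the same warping, since the pair is an injective planar curve.

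\medskip
\textbf{Other noises.} Let the coordinates of $\xi$ be fractional Brownian motions with Hurst index $H$. If $H\ge1/2$, the increments are nonnegatively correlated, so $v(\xi)=1$ and the signature is exactly testable. If $H<1/2$, averaging over random signs on $N$ equal intervals gives $v(\xi)\ge N^{1-2H}$ for all $N$. The space $\HH$ consists of the fractional integrals of order $H+1/2$ of $L^2$ functions \cite{DU}, and it contains $\X$ continuously and densely. Exact tests then see only the endpoint. Finally, $v(\xi)<\infty$ for a stationary Gaussian noise with bounded spectral density of order $O(\omega^{-2})$, once the initial value is subtracted. This includes the Ornstein--Uhlenbeck process and all smoother Mat\'ern processes.

\section{Proofs}\label{sec:proofs}

We use the following standard fact. If $\Theta$ is a Borel map from $\X$ to a Polish space and $\Theta_*P=\Theta_*Q$, then there is a coupling $(X,Y)$ of $P$ and $Q$ with $\Theta(X)=\Theta(Y)$ almost surely. It is obtained by drawing the common value and then using the two conditional laws.

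\subsection{Proof of Proposition~\ref{prop:ito}}

Let $u$ be a unit row vector, $Z=x+\xi$ and $y_t=uV_t$. It\^o's formula gives
$$\dd|y_t|^2=2\sum_i\mathrm{Re}(y_tA_iy_t^*)\,\dd Z^i_t+\sum_{i,j}\mathrm{Re}\big((y_tA_i)(y_tA_j)^*\big)\,\dd\langle\xi^i,\xi^j\rangle_t .$$
The first sum vanishes because each $A_i$ is skew-Hermitian. The coefficients of the second form a positive semidefinite matrix with trace at most $|A|^2|y_t|^2$. Hence $\dd|y_t|^2\le|A|^2|y_t|^2\sum_i\dd\langle\xi^i\rangle_t$, and Gronwall's lemma gives $|y_t|^2\le e^{q|A|^2}$ for all $t\le1$. This proves the bound.

The integrals $\int V A_i\,\dd\xi^i$ are then martingales, so $\E V_t=I+\sum_i\int_0^t(\E V_s)A_i\,\dd x^i(s)$. This is the equation defining $U^A(x)$.

\subsection{Proof of Proposition~\ref{prop:char}}

Each $F_j$ is a measurable function of the signature, which gives one implication. Conversely, let $\mathcal D(P,Q)=0$. By density and dominated convergence, $PU^A=QU^A$ for all skew-Hermitian $A$. We have $U^A\otimes U^{A'}=U^{A\otimes I+I\otimes A'}$ and $\overline{U^A}=U^{\bar A}$. The entries of the developments thus span a unital algebra of bounded functions that is stable under conjugation. By the monotone class theorem, $P$ and $Q$ agree on the $\sigma$-algebra $\mathcal F$ that it generates.

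Differentiating $U^{tA}$ at $t=0$ shows that
$$W_k(A)=\sum_{i_1,\dots,i_k}S^{i_1\dots i_k}A_{i_1}\cdots A_{i_k}$$
is $\mathcal F$-measurable for skew-Hermitian $A$. For two such tuples, $W_k(A+zA')$ is a polynomial in $z$ that is measurable for real $z$, hence also for $z=\sqrt{-1}$. So $W_k(A)$ is measurable for all complex tuples. Given a word $i_1\dots i_k$, take $A_i=\sum_{r:i_r=i}E_{r,r+1}$, where $E_{r,s}$ are the matrix units of size $k+1$. The $(1,k+1)$ entry of $W_k(A)$ is $S^{i_1\dots i_k}$. Thus $S$ is $\mathcal F$-measurable and $S_*P=S_*Q$.

\subsection{Proof of Theorem~\ref{th:test}}

Conditionally on $(J_i)$, the $2n$ signs are independent. By Proposition~\ref{prop:ito}, $s_i$ and $s_i'$ have means $PF_{J_i}/2$ and $QF_{J_i}/2$. Under $\mathcal H_0$ these means coincide, so the law of $(J_i,s_i,s_i')_{i\le n}$ is invariant under swaps. The randomization test is therefore exact \cite[Theorem~15.2.1]{LR}.

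Let $(e_j)$ be the canonical basis of the square-summable sequences and $W=\sum_iD_ie_{J_i}$, so that $T=|W|^2$. We have $|\E W|=n\mathcal D(P,Q)/4$ and $\E|W-\E W|^2\le n$. Under the stated condition, with probability at least $1-\beta$,
$$|W|\ge n\mathcal D(P,Q)/4-\sqrt{n/\beta}>\sqrt{n/\alpha}.$$
The swapped statistic has conditional mean $\sum_iD_i^2\le n$. On the event above, Markov's inequality shows that it reaches $T$ with conditional probability less than $\alpha$, and the test rejects.

\subsection{Proof of Proposition~\ref{prop:stab}}

We need three lemmas. Let $\varphi$ be the standard normal density, let $\star$ denote convolution on $\R$, and write $\partial_wF$ for the derivative of $F$ in the direction $w$.

\begin{lemma}\label{lem:gauss}
Assume \eqref{eq:N}, and let $F=Kf$ with $\|f\|_\infty\le1$. Then $F$ is smooth on every finite-dimensional affine subspace of $\X$, and $|\partial_wF(x)|\le\|w\|_\HH$. In particular, $F$ is continuous on $\X$ and $\partial_wF(x)$ is linear in $w$. If $\|w\|_\HH\le1$, then $a\mapsto F(x+aw)$ has the form $g\star\varphi$ with $\|g\|_\infty\le1$.
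\end{lemma}

\begin{proof}
If $e_1,\dots,e_m$ are orthonormal in $\HH$, then $\xi=\sum_k\zeta_ke_k+\xi^\perp$, where the $\zeta_k$ are i.i.d.\ standard normal and independent of $\xi^\perp$. On $x+\mathrm{span}(e_k)$, the function $F$ is thus a Gaussian convolution of a function bounded by $1$. This gives the smoothness and the derivative bound. If $\|w\|_\HH=r\in(0,1]$, take $e_1=w/r$ and split $\zeta_1/r$ into two independent normal variables, one of them standard. Then $\xi$ has the law of $\zeta w+\tilde\xi$, with $\zeta$ standard normal and independent of $\tilde\xi$. Take $g(a)=\E f(x+aw+\tilde\xi)$.
\end{proof}

The second lemma is an approximate form of Bernstein's inequality for band-limited functions. We use the bound
\begin{equation}\label{eq:L1}
\|r\|_{L^1}\le C\big(\|\widehat r\|_{L^2}+\|\widehat r\,'\|_{L^2}\big),
\end{equation}
which follows from the Cauchy--Schwarz inequality and Plancherel's theorem.

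\begin{lemma}\label{lem:bern}
There is an absolute constant $C_0\ge1$ with the following property. Let $\lambda\ge1$, $b\ge0$ and $\Gamma=g\star\varphi$ with $\|g\|_\infty\le2$. If $|\Gamma(a)|\le b(1+\lambda|a|)$ for all $a\in\R$, then
$$|\Gamma^{(k)}(a)|\le C_0\lambda^k\big(b+e^{-\lambda^2/4}\big)\qquad\text{for }k=1,2\text{ and }|a|\le1/\lambda .$$
\end{lemma}

\begin{proof}
Fix a Schwartz function $\chi$ with $\widehat\chi=1$ on $[-1,1]$, and let $\chi_\lambda=\lambda\chi(\lambda\,\cdot)$. Then
$$\Gamma^{(k)}=\Gamma\star\chi_\lambda^{(k)}+g\star r,\qquad\widehat r(\omega)=(i\omega)^ke^{-\omega^2/2}\big(1-\widehat\chi(\omega/\lambda)\big).$$
For $|a|\le1/\lambda$, the first term is at most $b\lambda^k\int(2+|u|)|\chi^{(k)}(u)|\,\dd u$ in absolute value. Both $\widehat r$ and $\widehat r\,'$ are bounded by $C(1+|\omega|)^3e^{-\omega^2/2}\mathbf 1_{|\omega|\ge\lambda}$. By \eqref{eq:L1}, $\|r\|_{L^1}\le Ce^{-\lambda^2/4}$.
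\end{proof}

Following \cite{HL}, we describe retraced curves by height functions. Let $h:[0,1]\to[0,\infty)$ be absolutely continuous, with $h'\in L^2$ and $h(0)=h(1)=0$. For $s\le t$, set
$$d_h(s,t)=h(s)+h(t)-2\min_{[s,t]}h .$$
We call $h$ a \emph{height function} for $w\in\C$ if $|w(t)-w(s)|\le d_h(s,t)$ for all $s\le t$. Since $d_h(s,t)\le\int_s^t|h'|$ and $d_h(0,t)=h(t)$, this implies that $w\in\X$, that $|w'|\le|h'|$ almost everywhere, and that $w=0$ on $\{h=0\}$.

\begin{lemma}\label{lem:height}
Every $z\in\X$ with $S(z)=S(0)$ has a height function $h$ with $|h'|\le|z'|$ almost everywhere.
\end{lemma}

\begin{proof}
Write $z=\psi\circ u$ as in Section~\ref{sec:sig}. For two points $a,b$ of the tree, let $\Lambda(a,b)$ be the total variation of $\psi$ along the arc $[a,b]$. During $[s,t]$, the path $u$ visits every point of $[u(s),u(t)]$, and its first visits occur in the order of the arc. Hence
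$$|z(t)-z(s)|\le\Lambda(u(s),u(t))\le\int_s^t|z'| .$$
Set $h(t)=\Lambda(u(0),u(t))$. The branch point of $u(0),u(s),u(t)$ lies on $[u(s),u(t)]$, so it equals $u(r)$ for some $r\in[s,t]$. By additivity of the variation,
$$\Lambda(u(s),u(t))=\big(h(s)-h(r)\big)+\big(h(t)-h(r)\big),$$
and both terms are nonnegative. Thus $|h(t)-h(s)|\le\Lambda(u(s),u(t))\le d_h(s,t)$, which proves both claims.
\end{proof}

We now prove the proposition. By scaling, assume that $\sigma=1$ and $\|f\|_\infty=1$. Set
$$F=Kf,\qquad\eta=\osc(F)+e^{-\lambda^2/4}.$$

\medskip\noindent
\textbf{Step 1: curves with the same shape.} We claim that
\begin{equation}\label{eq:shape}
\Pi(x)=\Pi(y)\quad\Longrightarrow\quad|F(x)-F(y)|\le\osc(F).
\end{equation}
Let $x\ne0$, and choose $\gamma_k\in G$ with $\gamma_k'\to s_x'$ in $L^2$. Then $\Pi(x)\circ\gamma_k\to x$ uniformly, and $\|\Pi(x)\circ\gamma_k\|=\ell(x)\|\gamma_k'\|_{L^2}\to\|x\|$. The convergence therefore holds weakly, and then strongly, in $\X$. Thus $x$ and $y$ lie in the closure of the same orbit, and \eqref{eq:shape} follows from the continuity of $F$.

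\medskip\noindent
\textbf{Step 2: perturbations during pauses.} Let $O\subseteq(0,1)$ be open. Suppose that $x\in\X$ is constant on each component of $O$ and that $w\in\X$ vanishes outside $O$. We claim that
\begin{equation}\label{eq:first}
|\partial_wF(x)|\le d\,C_0\lambda\eta\,\|w\| .
\end{equation}
Assume that $\|w\|=1$, and fix a coordinate $i$ with basis vector $e_i$. Define
$$w^\pm(t)=e_i\int_0^t\big((w^i)'\big)_\pm .$$
These two curves have norm at most $1$ and coincide outside $O$, where their derivatives vanish almost everywhere. For every real $a$, the curves $x+aw^+$ and $x+aw^-$ therefore have the same position and the same elapsed length at all times outside $O$. On each component of $O$, they run monotonically along the same segment. Hence they have the same shape.

By \eqref{eq:shape}, the function $\Gamma(a)=F(x+aw^+)-F(x+aw^-)$ is bounded by $\osc(F)$ on all of $\R$. Lemmas~\ref{lem:gauss} and~\ref{lem:bern} give $|\Gamma'(0)|\le C_0\lambda\eta$. Since $\Gamma'(0)=\partial_{w^ie_i}F(x)$, summing over $i$ proves \eqref{eq:first}.

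\medskip\noindent
\textbf{Step 3: cutting trees into layers.} Call $(x,w,h)$ a \emph{graft} if $h$ is a height function for $w$ and $x\in\X$ is constant on each component of $\{h>0\}$. Its \emph{size} is $\int_0^1|h'|$. Thus $x+w$ is obtained from $x$ by exploring trees during pauses. Set
$$\delta=\frac1{2C_0\lambda},\qquad\Delta=\sup\big\{|F(x+w)-F(x)|\ :\ (x,w,h)\text{ is a graft of size at most }\delta\big\}.$$
Note that $\Delta\le2$. We claim that every graft of size $m$ satisfies
\begin{equation}\label{eq:growth}
|F(x+w)-F(x)|\le\Delta\,(1+m/\delta).
\end{equation}
For $r>0$, let $\rho(t)=\sup\{s\le t:h(s)\le r\}$ and $w_r=w\circ\rho$. The map $\rho$ is nondecreasing, $h\circ\rho=h\wedge r$, and $h\wedge r$ is constant on $[\rho(t),t]$. It follows that $d_h(\rho(s),\rho(t))=d_{h\wedge r}(s,t)$. Hence $w_r$ is continuous, and $(x,w_r,h\wedge r)$ is a graft.

Next let $\tilde w=w-w_r$ and $\tilde h=(h-r)_+$. We have $|\tilde w(t)|\le d_h(\rho(t),t)=\tilde h(t)$. If $\min_{[s,t]}h\le r$, then
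$$|\tilde w(t)-\tilde w(s)|\le\tilde h(s)+\tilde h(t)=d_{\tilde h}(s,t).$$
Otherwise $\rho(s)=\rho(t)$, so $|\tilde w(t)-\tilde w(s)|=|w(t)-w(s)|\le d_h(s,t)=d_{\tilde h}(s,t)$. Since $x+w_r$ is constant on the components of $\{h>r\}$, the triple $(x+w_r,\tilde w,\tilde h)$ is also a graft.

The two grafts have sizes $\int_{\{h<r\}}|h'|$ and $\int_{\{h>r\}}|h'|$. As $h'=0$ almost everywhere on each level set of $h$, these sizes add up to $m$, and the first varies continuously from $0$ to $m$. If $m>\delta$, we choose $r$ so that the first size equals $\delta$. Induction on $\lceil m/\delta\rceil$ then gives \eqref{eq:growth}.

\medskip\noindent
\textbf{Step 4: a self-improving bound on $\Delta$.} Let $(x,w,h)$ be a graft of size $m\in(0,\delta]$, and let $\gamma$ be the inverse of the homeomorphism
$$t\mapsto\frac t2+\frac1{2m}\int_0^t|h'| .$$
The map $\gamma$ is $2$-Lipschitz, so $x\circ\gamma\in\X$, and $h\circ\gamma$ is $2m$-Lipschitz. Composing $x,w,h$ with $\gamma$ gives a graft of the same size. By \eqref{eq:shape}, this changes $F(x+w)-F(x)$ by at most $2\eta$. At this cost, we may assume that $\|w\|\le2\delta$.

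Consider $\Gamma(a)=F(x+aw/(2\delta))-F(x)$. By Lemma~\ref{lem:gauss}, $\Gamma=g\star\varphi$ with $\|g\|_\infty\le2$. For every real $a$, the triple $(x,aw/(2\delta),|a|h/(2\delta))$ is a graft of size at most $|a|/2$. Hence \eqref{eq:growth} gives
$$|\Gamma(a)|\le\Delta\Big(1+\frac{|a|}{2\delta}\Big)\le C_0\Delta\,(1+\lambda|a|).$$
Since $2\delta\le1/\lambda$, Lemma~\ref{lem:bern} yields $|\Gamma''|\le C_0\lambda^2(C_0\Delta+\eta)$ on $[0,2\delta]$. By Taylor's formula and \eqref{eq:first}, applied with $O=\{h>0\}$,
$$|F(x+w)-F(x)|=|\Gamma(2\delta)|\le|\partial_wF(x)|+2\delta^2C_0\lambda^2(C_0\Delta+\eta)\le d\eta+\frac\Delta2+\frac\eta2 .$$
Restoring the cost of the reparametrization and taking the supremum gives $\Delta\le(d+5/2)\eta+\Delta/2$. As $\Delta$ is finite,
\begin{equation}\label{eq:Delta}
\Delta\le(2d+5)\,\eta .
\end{equation}

\medskip\noindent
\textbf{Step 5: conclusion.} Let $S(x)=S(y)$, so that in particular $x(1)=y(1)$. Set $z=x*\overleftarrow y*y$, with each piece occupying a third of $[0,1]$. Define
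$$w_1=z\,\mathbf 1_{[0,2/3]},\qquad w_2=(z-x(1))\,\mathbf 1_{[1/3,1]}.$$
Both curves belong to $\X$ and have signature $S(0)$. Their lengths are $\ell(x)+\ell(y)$ and $2\ell(y)$. The height functions $h_1,h_2$ given by Lemma~\ref{lem:height} vanish on $[2/3,1]$ and on $[0,1/3]$, respectively. Thus $(z-w_k,w_k,h_k)$ is a graft of size at most $\ell(w_k)$, for $k=1,2$. Finally, $\Pi(z-w_1)=\Pi(y)$ and $\Pi(z-w_2)=\Pi(x)$. Comparing both $F(x)$ and $F(y)$ with $F(z)$ through \eqref{eq:shape}, \eqref{eq:growth} and \eqref{eq:Delta}, we obtain
$$|F(x)-F(y)|\le2\eta+(2d+5)\,\eta\,\big(2+2C_0\lambda(\ell(x)+3\ell(y))\big).$$
This proves Proposition~\ref{prop:stab}.

\subsection{Proof of Corollary~\ref{cor:mask}}

By the Cameron--Martin theorem, all the measures $\mu K$ are absolutely continuous with respect to the law $\nu$ of $\xi$. We regard them as elements of $L^1(\nu)$. Let $\mathcal K$ be the set of all $(R_1-R_2)K$, where $(R_1,R_2)$ is an elementary pair. This set is convex and symmetric, and $\sup_{\kappa\in\mathcal K}\kappa f=\osc(Kf)$. By the Hahn--Banach theorem,
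$$\inf_{\kappa\in\mathcal K}\|(P-Q)K-M\kappa\|_1=\sup_{\|f\|_\infty\le1}\big\{(P-Q)Kf-M\osc(Kf)\big\}.$$
Integrating Proposition~\ref{prop:stab} over a coupling with $S(X)=S(Y)$ bounds the right-hand side by $Me^{-\lambda^2/4}$. The result follows.

\subsection{Proof of Proposition~\ref{prop:deconv}}

Here $C$ denotes constants depending only on $d$ and $\sigma$. The L\'evy--Ciesielski expansion reads
$$\sigma B=\sum_{j\ge0}\sum_{k\in I_j}\zeta_{jk}e_{jk},\qquad|I_j|\le d2^j,\qquad\Big\|\sum_{k\in I_j}c_ke_{jk}\Big\|_\infty\le C2^{-j/2}\max_k|c_k|,$$
with i.i.d.\ standard normal $\zeta_{jk}$. Fix an integer $J\ge2$, and let $B^{>J}$ be the sum over the levels $j>J$. Since $\E\max_k|\zeta_{jk}|\le C\sqrt j$ for $j\ge1$, we have $\E\|B^{>J}\|_\infty\le C\sqrt J\,2^{-J/2}$.

We replace the remaining coefficients by smaller ones with band-limited densities. Let $\pi$ be the probability density proportional to $(\sin u/u)^{2J}$. Its Fourier transform is supported in $[-2J,2J]$. We have $(\sin u/u)^{2J}\ge2/3$ for $|u|\le J^{-1/2}$, and $|u|^J(\sin u/u)^{2J}\le\min(1,|u|^{-J})$. Hence $\int|u|^J\pi(u)\,\dd u\le4\sqrt J$. If the $\vartheta_{jk}$ are i.i.d.\ with density $\pi$, independent of $B$, then for $j\le J$,
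$$\E\max_{k\in I_j}|\vartheta_{jk}|\le\big(4d\sqrt J\,2^J\big)^{1/J}\le C .$$
Set $b_j=2^{(j-J)/2}/\sqrt J$ and $\Xi=\sum_{j\le J}\sum_kb_j\vartheta_{jk}e_{jk}+B^{>J}$. Then $\E\|\Xi\|_\infty\le C\sqrt J\,2^{-J/2}$.

Define the real function $\kappa_j$ by $\widehat\kappa_j(\omega)=\widehat\pi(b_j\omega)e^{\omega^2/2}$, so that $\kappa_j\star\varphi$ is the density of $b_j\vartheta_{jk}$. The function $\widehat\kappa_j$ is supported in $[-\Omega_j,\Omega_j]$, where $\Omega_j^2=4J^32^{J-j}$. Since $|\widehat\pi|\le1$ and $|\widehat\pi\,'|\le C$, inequality \eqref{eq:L1} gives $\|\kappa_j\|_{L^1}\le e^{C\Omega_j^2}$. Let
$$f(z)=\int\psi\Big(z+\sum_{j\le J}\sum_{k\in I_j}u_{jk}e_{jk}\Big)\prod_{j\le J}\prod_{k\in I_j}\kappa_j(u_{jk})\,\dd u_{jk}.$$
By Fubini's theorem, $Kf(x)=\E\psi(x+\Xi)$. Consequently,
$$\|Kf-\psi\|_\infty\le C\sqrt J\,2^{-J/2},\qquad\|f\|_\infty\le\exp\Big(C\sum_{j\le J}2^j\Omega_j^2\Big)\le\exp\big(CJ^42^J\big).$$
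Take the largest $J$ for which the last bound is at most $n^{1/4}$. Then $J\asymp\log\log n$ and $2^J\asymp\log n/(\log\log n)^4$, which gives the result.

\subsection{Proof of Theorem~\ref{th:rates}}

\textbf{Case (a).} Every pair in $\mathcal A_\varepsilon(P,Q)$ has discrepancy $\varepsilon\mathcal D(P,Q)$. The upper bound follows from Proposition~\ref{prop:char} and Theorem~\ref{th:test}.

For the lower bound, take $R=R'=(P+Q)/2$. Both members of the resulting pair have a density with respect to $R$ that lies in $[1-\varepsilon,1+\varepsilon]$. The $\chi^2$-divergence of the latent sample from $R^{\otimes2n}$ is therefore at most $(1+\varepsilon^2)^{2n}-1$, and adding noise cannot increase it. For $\varepsilon\le c/\sqrt n$ with $c$ small, the power of a level-$\alpha$ test is thus less than $1-\beta$.

\medskip\noindent
\textbf{Case (b), lower bound.} Apply Corollary~\ref{cor:mask} with $\lambda^2=8\log n$, so that $e^{-\lambda^2/4}=n^{-2}$. For a suitable $c_d$, condition \eqref{eq:small} implies $\varepsilon\le1/(2M+1)$, that is, $\varepsilon M\le(1-\varepsilon)/2$. Set $R=(R_1+R_2)/2$ and
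$$P_\varepsilon=(1-\varepsilon)R+\varepsilon P,\qquad Q_\varepsilon=(1-\varepsilon)R+\varepsilon Q,\qquad P^0=Q_\varepsilon+\varepsilon M(R_1-R_2).$$
Then $P^0$ is a probability measure and $(P^0,Q_\varepsilon)$ is a null pair. Moreover,
$$\|P_\varepsilon K-P^0K\|_1\le2\varepsilon Mn^{-2}\le n^{-2}.$$
The rejection probabilities of any test at $(P_\varepsilon,Q_\varepsilon)$ and at $(P^0,Q_\varepsilon)$ thus differ by at most $1/n$. This proves the last assertion of the theorem, and the lower bound in (b) follows.

\medskip\noindent
\textbf{Case (b), upper bound.} We first construct Lipschitz invariants that separate the laws of shapes. The Fr\'echet distance $d_F(x,y)=\inf_{\gamma\in G}\|x\circ\gamma-y\|_\infty$ is a pseudometric on $\C$, bounded by the uniform distance. For $x,y\in\X$, it vanishes if and only if $\Pi(x)=\Pi(y)$. Indeed, $d_F(x,\Pi(x))=0$ by the approximation in Step~1 above. Conversely, suppose that $\Pi(x)\circ\gamma_k\to\Pi(y)$ uniformly. By lower semicontinuity of the length and by symmetry, $\ell(x)=\ell(y)$. If this length is positive, lower semicontinuity on $[0,t]$ and on $[t,1]$ gives $\gamma_k(t)\to t$. Hence $\Pi(x)=\Pi(y)$.

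Let $(y_i)$ be dense in $\X$, and let $(\psi_j)_{j\ge1}$ enumerate the functions
$$x\mapsto\frac1m\exp\Big(-\sum_{r=1}^md_F(x,y_{i_r})\Big),\qquad m\ge1,\quad i_1,\dots,i_m\ge1 .$$
They are $1$-Lipschitz, bounded by $1$, and depend on $x\in\X$ only through $\Pi(x)$. Suppose that $P\psi_j=Q\psi_j$ for all $j$. Then the bounded sequence $(e^{-d_F(\cdot,y_i)})_i$ has the same mixed moments, hence the same law, under $P$ and $Q$. Coupling gives $d_F(X,Y)=0$ almost surely, so $\Pi_*P=\Pi_*Q$. Under our assumption, there is therefore an index $j_0$ with $a:=|P\psi_{j_0}-Q\psi_{j_0}|>0$.

Let $g_j$ be the function that Proposition~\ref{prop:deconv} associates with $\psi_j$, and set
$$T_j=\frac1n\sum_{i=1}^n\big(g_j(Z_i)-g_j(Z_i')\big).$$
Then $\Var(T_j)\le2n^{-1/2}$. Reject if $|T_j|>2r_n+(2^{j+1}/\alpha)^{1/2}n^{-1/4}$ for some $j$. At a null pair $|\E T_j|\le2r_n$, so Chebyshev's inequality bounds the rejection probability by $\sum_j\alpha2^{-j}=\alpha$. On $\mathcal A_\varepsilon(P,Q)$ with $\varepsilon=5r_n/a$, we have $|\E T_{j_0}|\ge3r_n$. Since $n^{-1/4}=o(r_n)$, the power tends to $1$ uniformly on this set.

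Finally, run this test and the test of Theorem~\ref{th:test} at level $\alpha/2$ each, and reject if either rejects. The combined test does not depend on $(P,Q)$ and attains both upper bounds.

\subsection{Proof of Corollary~\ref{cor:est}}

Choose $x,y$ with $S(x)=S(y)$ and $\psi(x)\ne\psi(y)$. Apply Corollary~\ref{cor:mask} to $(\delta_x,\delta_y)$ with $\lambda^2=8\log n$, and set
$$P_1=\frac{\delta_x+MR_2}{1+M},\qquad P_2=\frac{\delta_y+MR_1}{1+M}.$$
Since $R_1\psi=R_2\psi$, we have $|P_1\psi-P_2\psi|=|\psi(x)-\psi(y)|/(1+M)\ge c/\sqrt{\log n}$. On the other hand, $\|(P_1K)^{\otimes n}-(P_2K)^{\otimes n}\|_1\le2/n\le1$. Le Cam's two-point bound shows that the risk at $P_1$ or at $P_2$ is at least $|P_1\psi-P_2\psi|/4$.

\subsection{Proof of Theorem~\ref{th:exact}}

\textbf{Part (a).} The map $\mathcal T\theta=\int\theta\,\dd\xi^1$ takes values in a Hilbert space of random variables and satisfies $\Var(\mathcal T\theta)\le v(\xi)\|\theta\|_\infty^2$. It extends to uniform limits of step functions, hence to $C[0,1]$. The little Grothendieck theorem \cite[Section~5]{Pisier} states that every bounded operator $\mathcal T$ from $C[0,1]$ to a real Hilbert space satisfies $\|\mathcal T\theta\|^2\le\frac\pi2\|\mathcal T\|^2\int\theta^2\dd\mu_0$ for some probability measure $\mu_0$. So there is a finite measure $\mu$ with $\Var(\mathcal T\theta)\le\int\theta^2\dd\mu$ for all continuous $\theta$.

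We now remove the atoms of $\mu$. Let $\theta$ be a step function, and let $E$ be a finite set containing its jumps. Let $\theta_k(t)=\theta(t)\min(1,k\,\mathrm{dist}(t,E))$, which is continuous. The differences $\theta-\theta_k$ have uniformly bounded variation and are supported in $|E|$ intervals of length at most $2/k$. Integration by parts and the mean-square continuity of $\xi$ give $\Var(\mathcal T(\theta-\theta_k))\to0$. Hence $\Var(\mathcal T\theta)\le\int_{[0,1]\setminus E}\theta^2\dd\mu$. Letting $E$ exhaust the atoms, we obtain
$$\Var\Big(\int\theta\,\dd\xi^1\Big)\le\int\theta^2\,\dd m,$$
where $m$ is the continuous distribution function of the nonatomic part of $\mu$.

It follows that $m(s\wedge t)-\mathrm{Cov}(\xi^1(s),\xi^1(t))$ is a covariance function. Let $\tilde\xi$ be independent of $\xi$, with i.i.d.\ centered Gaussian coordinates having this covariance. Their increments over $[s,t]$ have variance at most $m(t)-m(s)$. Kolmogorov's criterion, in the clock $t+m(t)$, provides a continuous version. The sum $\xi+\tilde\xi$ is a Brownian motion run with the clock $m$, so it is $q$-admissible for every $q>d\,m(1)$.

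\medskip\noindent
\textbf{A criterion for invisibility.} Assume \eqref{eq:N}. We show that $(P,Q)$ is invisible as soon as
\begin{equation}\label{eq:crit}
(P-Q)Kf=0\qquad\text{for every bounded Borel $f$ with }\osc(Kf)=0 .
\end{equation}
By the Hahn--Banach theorem, \eqref{eq:crit} places $(P-Q)K$ in the closed linear span of the set $\mathcal K$ from the proof of Corollary~\ref{cor:mask}. As $\mathcal K$ is convex and symmetric, $(P-Q)K$ is a limit in total variation of measures $M(R_1-R_2)K$, with $M\ge0$ and $(R_1,R_2)$ elementary.

Let $\phi:\C^{2n}\to[0,1]$ be an exact test. For signed measures, define
$$\Phi(\mu,\mu')=\int\phi\ \dd\big((\mu K)^{\otimes n}\otimes(\mu'K)^{\otimes n}\big).$$
Given an elementary pair, let $Q_s=(1-s)Q+s(R_1+R_2)/2$. The function
$$(s,t)\mapsto\Phi\big(Q_s+t(R_1-R_2),\,Q_s\big)$$
is a polynomial. On the triangle $2|t|\le s\le1$, its arguments form a null pair, so it equals $\alpha$ there and hence everywhere. In particular, $\Phi(Q+M(R_1-R_2),Q)=\alpha$ for all $M$. Passing to the limit gives $\Phi(P,Q)=\alpha$.

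An unbiased test is exact. Indeed, for $x\ne0$, every null pair $(R,R')$ is the limit in total variation of the alternatives $((1-\varepsilon)R+\varepsilon\delta_x,(1-\varepsilon)R'+\varepsilon\delta_0)$.

Finally, $\MMD_k(PK,QK)=0$ if and only if $(P-Q)Kk(z,\cdot)=0$ for all $z\in\C$. If this holds for all null pairs, then $\osc(Kk(z,\cdot))=0$ for all $z$, and \eqref{eq:crit} gives $\MMD_k(PK,QK)=0$.

\medskip\noindent
\textbf{Part (b).} If $\osc(Kf)=0$, letting $\lambda\to\infty$ in Proposition~\ref{prop:stab} shows that $Kf(x)$ depends only on $S(x)$. A coupling with $S(X)=S(Y)$ then gives \eqref{eq:crit}.

\medskip\noindent
\textbf{Part (c).} Let $F=Kf$ with $\|f\|_\infty\le1$ and $\osc(F)=0$. By \eqref{eq:crit}, it suffices to show that $F(x)$ depends only on $x(1)$. We already know that it depends only on $S(x)$. For $u\in\R^d$, write $[u]$ for the segment $t\mapsto tu$. For $a,b\in\X$, let $\nabla(a,b)\in\R^d$ be the gradient of $u\mapsto F(a*[u]*b)$ at $u=0$. It depends only on $S(a)$ and $S(b)$. We claim that, for all $a,b,c\in\X$, the vectors
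$$\nabla_1=\nabla(a,b*c)\qquad\text{and}\qquad\nabla_2=\nabla(a*b,c)$$
are equal.

Partition $[0,1]$ into intervals $I_1,\dots,I_N$, and let $E$ be the union of some of them. Choose a closed interval $I_k'$ in the interior of each $I_k$. Build a curve $x\in\X$ that pauses on every $I_k'$. Outside these pauses, it first runs through $a$, then goes back and forth along $b$, and ends with $c$. We arrange that it pauses at the beginning of $b$ when $I_k\subseteq E$, and at the end of $b$ otherwise. The parts of $x$ before and after $I_k'$ then have signatures $S(a),S(b*c)$ in the first case, and $S(a*b),S(c)$ in the second.

Suppose that $w'=gu$, where $u\in\R^d$ and $g\in L^2$ is nonnegative and supported in one $I_k'$. Then $x+sw$ has the shape of $x$ with the segment $[sw(1)]$ inserted at that pause. So $\partial_wF(x)$ equals $\nabla_1\cdot w(1)$ or $\nabla_2\cdot w(1)$, according to the case. By linearity and Lemma~\ref{lem:gauss},
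$$\Big|\nabla_1\cdot\int_E\dd w+\nabla_2\cdot\int_{E^c}\dd w\Big|\le\|w\|_\HH$$
whenever $w'$ is supported in $\bigcup_kI_k'$. This inequality no longer involves $x$. Letting the $I_k'$ fill the $I_k$, it extends to $\X$, and by density to $\HH$. It therefore says that $\nabla_1\cdot\int_E\dd\xi+\nabla_2\cdot\int_{E^c}\dd\xi$ has variance at most $1$. Hence
$$|\nabla_1-\nabla_2|\,\Var\Big(\int_E\dd\xi^1\Big)^{1/2}\le1+|\nabla_2|\,\Var\big(\xi^1(1)\big)^{1/2}.$$
Every step function bounded by $1$ is a convex combination of functions $2\cdot\mathbf 1_E-1$. Since $v(\xi)=\infty$, the variance on the left is unbounded as $E$ varies. This forces $\nabla_1=\nabla_2$.

Now fix $u,u'\in\R^d$ and $a,b\in\X$, and consider the smooth function
$$(s_1,s_2,s_3)\mapsto F\big(a*[s_1u]*[s_2u']*[s_3(u+u')]*b\big).$$
We have $S([(s+t)u])=S([su]*[tu])$. By the claim, the three partial derivatives at any point are therefore $\nabla\cdot u$, $\nabla\cdot u'$ and $\nabla\cdot(u+u')$, for one and the same vector $\nabla$. The function is thus constant along $(s,s,1-s)$. In other words, replacing two consecutive segments by their sum does not change $F$. By induction, $F(x)=F([x(1)])$ for every piecewise linear $x$. By continuity, this holds for every $x\in\X$.

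\subsection{Proof of Proposition~\ref{prop:grid}}

Given the latent curve $x$, the completed observation has the law of $x_p+\sigma B$, where $x_p$ is the linear interpolant of $x$ on the grid. Consider a cell on which $x$ has length $\ell_k$ and increment $u$. Iterating the defining equation twice shows that the developments of $x$ and $x_p$ over this cell both lie within $|A|^2\ell_k^2/2$ of $I+\sum_iu^iA_i$. Since the developments are unitary and multiplicative,
$$\|U^A(x)-U^A(x_p)\|_{\rm op}\le|A|^2\sum_k\ell_k^2\le|A|^2\|x\|^2/p .$$
As $te^{-qt/2}\le1/q$, we get $|F_j(x)-F_j(x_p)|\le\|x\|^2/(qp)$ for all $j$.

Conditionally on $(J_i)$, the $2n$ signs are independent in both experiments. Their means lie in $[-1/2,1/2]$ and differ between the experiments by at most $\mathcal E/(2qp)$. Bounding the Kullback--Leibler divergence of each sign by its $\chi^2$-divergence gives a total divergence of at most $2n\mathcal E^2/(3q^2p^2)$. Pinsker's inequality completes the proof.

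\begin{thebibliography}{99}

\bibitem{RS} J.~O. Ramsay and B.~W. Silverman. \emph{Functional Data Analysis}. Second edition, Springer, 2005.

\bibitem{SK} A.~Srivastava and E.~Klassen. \emph{Functional and Shape Data Analysis}. Springer, 2016.

\bibitem{GMP} M.~Giacofci, A.~Meynaoui and A.~Podgorny. A kernel two-sample test invariant under group action with applications to functional data. arXiv:2603.16294, 2026.

\bibitem{Gretton} A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.

\bibitem{Chen} K.-T. Chen. Integration of paths: a faithful representation of paths by noncommutative formal power series. \emph{Trans. Amer. Math. Soc.}, 89:395--407, 1958.

\bibitem{HL} B.~Hambly and T.~Lyons. Uniqueness for the signature of a path of bounded variation and the reduced path group. \emph{Ann. of Math.}, 171:109--167, 2010.

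\bibitem{BGLY} H.~Boedihardjo, X.~Geng, T.~Lyons and D.~Yang. The signature of a rough path: uniqueness. \emph{Adv. Math.}, 293:720--737, 2016.

\bibitem{CL} I.~Chevyrev and T.~Lyons. Characteristic functions of measures on geometric rough paths. \emph{Ann. Probab.}, 44:4049--4082, 2016.

\bibitem{CO} I.~Chevyrev and H.~Oberhauser. Signature moments to characterize laws of stochastic processes. \emph{J. Mach. Learn. Res.}, 23(176):1--42, 2022.

\bibitem{LLN} H.~Lou, S.~Li and H.~Ni. PCF-GAN: generating sequential data via the characteristic function of measures on the path space. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{CS} J.~M. Cruz Mendez and C.~J. Soto. Comparison of SRVF and signature kernels analyzing chromosomal conformations. arXiv:2611.39199, 2026.

\bibitem{Stef} L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.

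\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem{CaiLow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.

\bibitem{STT} W.~Schachermayer, J.~Teichmann and V.~Tissot-Daguette. An elementary proof of the Hambly--Lyons uniqueness theorem. arXiv:2609.12283, 2026.

\bibitem{Kar} R.~L. Karandikar. On pathwise stochastic integration. \emph{Stochastic Process. Appl.}, 57:11--18, 1995.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{DU} L.~Decreusefond and A.~S. \"Ust\"unel. Stochastic analysis of the fractional Brownian motion. \emph{Potential Anal.}, 10:177--214, 1999.

\bibitem{LR} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Third edition, Springer, 2005.

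\bibitem{Pisier} G.~Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.

\end{thebibliography}
\end{document}
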